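\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\dist{\operatorname{dist}}
\def\dom{\operatorname{dom}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title[Coefficient-free error bounds at infinity]{On coefficient-free error bounds and Lipschitz stability at infinity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that every semialgebraic constraint system whose data lie off a certain algebraic hypersurface satisfies a relative error bound with exponent one on the whole space. The constant is an explicit function of the degree and the dimension, divided by the distance from the data to the hypersurface. No convexity, compactness or constraint qualification is assumed, and the dependence on the degree is optimal. We deduce explicit error bounds and multiplier bounds at infinity, and a sharp quantitative Sard theorem on unbounded domains. We also obtain bi-Lipschitz triviality of polynomial families with bounds polynomial in the degree.
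\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega\subset\R^n$ be closed, let $g\colon\R^n\to\R^s$ and $b\in\R^s$, and put
\begin{equation}\label{system}
S:=\{x\in\Omega\;:\;g(x)\le b\},\qquad r(x):=\|[g(x)-b]_+\|.
\end{equation}
Following Tuyen \cite{Tuyen}, the set $S$ has an \emph{error bound at infinity} if, for some $\alpha$ and $R$,
\[
\dist(x,S)\le\alpha\, r(x)\quad\text{for all }x\in\Omega\text{ with }\|x\|>R.
\]
Tuyen derived this property from a regularity condition on the subdifferentials at infinity of \cite{KNP}. He then used it to obtain multiplier rules for problems whose infimum is not attained. His argument is by contradiction and gives no values for $\alpha$ and $R$. We ask how large the constants in an error bound on an unbounded set have to be.

For convex systems there is a classical answer, which goes back to Hoffman \cite{Hoffman}. Robinson \cite{Robinson} proved that if $x_0$ is a Slater point with margin $\rho$, then
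\begin{equation}\label{robinson}
\dist(x,S)\le\rho^{-1}\|x-x_0\|\,r(x)\quad\text{for all }x\in\Omega.
\end{equation}
Renegar \cite{Renegar} obtained estimates of this kind for linear programs in terms of the distance to ill-posedness. Such bounds hold on the whole space, and their constant is the reciprocal of a distance in the space of data.

Much less is known for nonconvex polynomial systems. The H\"older error bounds of \cite{DHP,LMNP} have unspecified constants, and their exponents are exponentially small in $n$. Kurdyka, Orro and Simon \cite{KOS} and Ioffe \cite{Ioffe} showed that the asymptotic critical values form a set of positive codimension, but gave no estimate for the constants outside this set. Yomdin's quantitative Sard theorem \cite{Yomdin} has constants independent of the coefficients. It applies on a ball, however, and summing it over dyadic shells gives a divergent series.

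Our main result, Theorem \ref{main}, concerns arbitrary polynomials $h_1,\dots,h_p$ of degree at most $d$ in $x\in\R^n$ and at most $e$ in a parameter $y$. It produces a complex hypersurface of degree $O_{n,p}(ed^n)$ in the parameter space, with distance function $\rho$, and a number $K=O_n(ed^{n-1})$. When $y$ moves by a small amount $\delta$, \emph{every} point $x\in\R^n$ can follow it in such a way that the relative change of each coordinate is $O(K\delta/\rho(y))$ and that of each $h_j$ is $O(dK\delta/\rho(y))$. In particular, all signs are preserved. Neither $K$ nor the degree bound depends on the coefficients or on the number of parameters, and both orders are optimal. The theorem and its proof lead to the following results.
\begin{enumerate}[(a)]
\item A bound of Robinson's form \eqref{robinson} holds for every semialgebraic system, with constant $2K/\rho$. If the linear terms are counted among the data, there is an error bound at infinity with $\alpha=4K/\rho$ and $R=\dist(0,S)$ (Theorem \ref{eb}).
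\item For a polynomial $f$ of degree $d$, the image under $f$ of the set $\{x:\|x\|\,\|\nabla f(x)\|\le\varepsilon\}$ has measure $O_n(d^{2n-1}\varepsilon)$. The exponent $2n-1$ is sharp for $n\ge2$ (Theorem \ref{sard}).
\item With larger constants, still polynomial in $d$, all points can be moved at once by a bi-Lipschitz homeomorphism of $\R^n$ (Theorem \ref{isotopy}). A related argument shows that the zero sets of polynomials of degree $d\ge2$ have at most $\exp(O_n(d^n\log d))$ ambient bi-Lipschitz types.
\item Polynomial programs satisfy a multiplier rule at infinity with an explicit bound on the multipliers (Theorem \ref{kkt}).
\end{enumerate}

The closest earlier work is the theory of Lipschitz equisingularity of Mostowski \cite{Mostowski}, Parusi\'nski \cite{Parusinski}, Valette \cite{Valette} and Halupczok--Yin \cite{HY}. It contains qualitative forms of (c); see also \cite{RV}. It also contains gradient estimates in terms of the distance to an exceptional set, which in \cite{HY} are uniform in families. The constants there are unspecified. We know of no earlier explicit form of Theorem \ref{main}, and of no earlier bound of the kind in (c).

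Our central inequality, Lemma \ref{key}, is a global and effective counterpart of Teissier's idealistic Bertini theorem \cite{Teissier}. We prove it by following the point where it is worst, as in the method of D'Acunto and Kurdyka \cite{DK}. We continue this point to complex parameters and apply a distortion theorem for multivalent functions. Distortion estimates for algebraic branches have been used by Smale \cite{Smale} and by Binyamini and Novikov \cite{BN}.

Section \ref{prelim} collects the results that we quote. Section \ref{bounds} proves the main theorem and the error bounds. Sections \ref{critical}, \ref{stability} and \ref{optimality} treat (b), (c) and (d), respectively.

\section{Preliminaries}\label{prelim}

Vectors and matrices carry the Euclidean norm. For a nonconstant $\Delta\in\C[y_1,\dots,y_m]$ we set
\[
\rho_\Delta(y):=\min\{\|y-w\|\;:\;w\in\C^m,\ \Delta(w)=0\}.
\]
This function is $1$-Lipschitz. We write $\rho$ when $\Delta$ is understood. A set is \emph{described by} a family of real polynomials if membership in it depends only on their signs.

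For real $a,a'$ and $\Lambda\ge1$, the notation $a\sim_\Lambda a'$ means that $a'=\theta a$ for some $\theta\in[\Lambda^{-1},\Lambda]$. By Gronwall's lemma, an absolutely continuous function $\psi\colon[0,1]\to\R$ satisfies
\begin{equation}\label{gronwall}
|\psi'|\le\kappa|\psi|\ \text{a.e.},\quad \int_0^1\kappa\le\log\Lambda\quad\Longrightarrow\quad\psi(1)\sim_\Lambda\psi(0).
\end{equation}

\subsection{Polynomials and multivalent functions}

\begin{lemma}[{see \cite[Theorem 5.1]{Hayman}}]\label{hayman}
Let $\psi$ be holomorphic and without zeros in the disc $|t|<R$. If $\psi$ takes each value, with finitely many exceptions, at most $B$ times, then $R|\psi'(0)|\le4B|\psi(0)|$.
\end{lemma}

The exceptions are harmless, since by Rouch\'e's theorem such a function is constant or at most $B$-valent. We also use the multihomogeneous B\'ezout theorem and an inequality of P\'olya.

\begin{lemma}[{see \cite{MS}}]\label{bezout}
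Consider $n_1+n_2+n_3$ polynomial equations on $\C^{n_1}\times\C^{n_2}\times\C^{n_3}$. Suppose that the $i$-th equation has degree at most $s_i\delta_l$ in the $l$-th group of variables. Then the number of isolated solutions is at most
\[
\frac{(n_1+n_2+n_3)!}{n_1!\,n_2!\,n_3!}\,\delta_1^{n_1}\delta_2^{n_2}\delta_3^{n_3}\prod_is_i .
\]
\end{lemma}

\begin{lemma}[{see \cite{Polya}}]\label{polya}
If $P$ is a monic polynomial of degree $k\ge1$, then $\{t\in\R:|P(t)|\le\varepsilon^k\}$ has measure at most $4\varepsilon$.
\end{lemma}

\subsection{Differential inclusions and Lipschitz selections}

\begin{lemma}[{see \cite[Chapter 2]{AC}}]\label{inclusion}
Let $\Xi\colon[0,1]\times\R^n\rightrightarrows\R^n$ have closed graph and nonempty convex values. Suppose that $\|\xi\|\le C\|x\|$ for all $\xi\in\Xi(t,x)$. Then $\dot x\in\Xi(t,x)$ has an absolutely continuous solution on $[0,1]$ with any given initial value.
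\end{lemma}

The following finiteness principle of Fefferman and Shvartsman is needed only in Section \ref{stability}.

\begin{lemma}[{see \cite[Theorem 1.1]{FS}}]\label{fs}
There is $\omega_n\ge1$ with the following property. Let $\Xi$ map a metric space to the nonempty compact convex subsets of $\R^n$. If the restriction of $\Xi$ to every set of at most $2^n$ points has a $\kappa$-Lipschitz selection, then $\Xi$ has an $\omega_n\kappa$-Lipschitz selection.
\end{lemma}

\section{Explicit error bounds at infinity}\label{bounds}

Let $n,m,p,d,e\ge1$. Let $h=(h_1,\dots,h_p)$ be real polynomials on $\R^n\times\R^m$, of degree at most $d$ in $x$ and at most $e$ in $y$. Put
\begin{equation}\label{KD}
K:=c^n\,e\,d^{\,n-1},\qquad D:=c^n\binom{p+n}{n+1}e\,d^{\,n},
\end{equation}
where $c:=10^6$. We have made no attempt to reduce $c$.

\begin{theorem}\label{main}
There is a nonconstant $\Delta\in\R[y]$ of degree at most $D$ with the following property. Let $\tau\in[0,1)$, let $y,y'\in\R^m$ satisfy $\|y-y'\|\le\tau\max\{\rho(y),\rho(y')\}$, and put $\Lambda:=(1-\tau)^{-K}$. Then for every $x\in\R^n$ there is $x'\in\R^n$ such that
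\[
x_i'\sim_\Lambda x_i\quad(1\le i\le n),\qquad h_j(x',y')\sim_{\Lambda^d}h_j(x,y)\quad(1\le j\le p).
\]
\end{theorem}

The proof uses three lemmas. In the first two, $p=n+1$. We introduce multipliers $\lambda=(\lambda_1,\dots,\lambda_{n+1})$ and write
\[
z:=(x,\lambda),\qquad\nu:=2n+1,\qquad\beta:=(\nu+1)12^\nu e\,d^{\,n-1}.
\]
A polynomial in $(z,y)$ has \emph{size $s$} if its degrees in $x$, $\lambda$ and $y$ are at most $sd$, $s$ and $se$, respectively.

\begin{lemma}\label{branch}
Let $G=(G_1,\dots,G_\nu)$ be polynomials of size $6$. There is a nonzero $\Delta\in\C[y]$, divisible by $y_1$ and of degree at most $17\nu d\beta$, with the following property. Suppose that $G(z^0,y^0)=0$ and that $D_zG(z^0,y^0)$ is invertible, and let $z(y)=(x(y),\lambda(y))$ be the implicit function. Then, for every unit vector $v$, the directional derivatives at $y^0$ satisfy
\[
\rho(y^0)\,|D_vx_i|\le4\beta|x_i^0|,\qquad
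\rho(y^0)\,\big|D_v[h_j(x(y),y)]\big|\le4d\beta\,|h_j(x^0,y^0)|.
\]
\end{lemma}

\begin{proof}
The polynomial $J:=\det D_zG$ has size $6\nu$. The complex variety $X:=\{G=0,\ J\ne0\}$ is smooth, and its projection to $\C^m$ is a local biholomorphism. Its irreducible components $X_\alpha$ are therefore disjoint and $m$-dimensional.

Let $\varphi$ be one of the polynomials $x_i,\lambda_j,h_j,J$, and suppose that $\varphi\not\equiv0$ on $X_\alpha$. The closure of the image of $X_\alpha$ under $(y,\varphi)$ is a hypersurface in $\C^{m+1}$. It is defined by an irreducible polynomial
\[
P_{\alpha\varphi}(y,T)=a_{\alpha\varphi}(y)T^l+\dots+b_{\alpha\varphi}(y),\qquad l\ge1,\quad a_{\alpha\varphi}b_{\alpha\varphi}\not\equiv0.
\]
We claim that
\begin{equation}\label{degrees}
\sum_\alpha\deg_yP_{\alpha\varphi}\le
\begin{cases}\beta&\text{if }\varphi=x_i,\\ sd\beta&\text{if $\varphi$ has size $s$.}\end{cases}
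\end{equation}
Take a generic line $\ell\subset\C^m$ and a generic $T_0\in\C$. The line $\ell\times\{T_0\}$ misses any given subvariety of dimension less than $m$. If $\deg_yP_{\alpha\varphi}>0$, it therefore meets $\{P_{\alpha\varphi}=0\}$ transversally in $\deg_yP_{\alpha\varphi}$ points, all of which lie in the image of $X_\alpha$. Their preimages in $X_\alpha$ are solutions of
\[
G=0,\qquad\varphi=T_0,\qquad y\in\ell,
\]
and they are isolated because $X$ is locally a graph over $\C^m$. By Lemma \ref{bezout}, there are at most $(\nu+1)\binom\nu n6^\nu sd^ne\le sd\beta$ isolated solutions. If $\varphi=x_i$, we substitute $x_i=T_0$ and obtain the bound $n\binom\nu n6^\nu d^{n-1}e\le\beta$ instead. This proves \eqref{degrees}.

Put $\Delta:=y_1\prod_{\alpha,\varphi}a_{\alpha\varphi}b_{\alpha\varphi}$. By \eqref{degrees}, its degree is at most $1+2(3n+2+6\nu)d\beta\le17\nu d\beta$.

Suppose that $\rho(y^0)>0$ and $(z^0,y^0)\in X_\alpha$. Let $B\subset\C^m$ be the open ball with center $y^0$ and radius $\rho(y^0)$. No $a_{\alpha\varphi}$ or $b_{\alpha\varphi}$ vanishes in $B$. Hence, on the part of $X_\alpha$ over a compact subset of $B$, the vector $z$ is bounded and $J$ is bounded away from zero. Thus the projection of $X_\alpha$ is proper over $B$, and so it is a covering there. Since $B$ is simply connected, $z(y)$ extends holomorphically to $B$.

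Now let $\varphi$ be $x_i$ or $h_j$. If $\varphi\equiv0$ on $X_\alpha$, there is nothing to prove. Otherwise
\[
\psi(t):=\varphi\big(z(y^0+tv),y^0+tv\big)
\]
has no zeros for $|t|<\rho(y^0)$. The equality $\psi(t)=T$ implies $P_{\alpha\varphi}(y^0+tv,T)=0$. Unless $T$ is one of the finitely many roots of $P_{\alpha\varphi}(y^0,\cdot)$, this is a nontrivial equation in $t$ of degree at most $\deg_yP_{\alpha\varphi}$. Lemma \ref{hayman} and \eqref{degrees} give the conclusion.
\end{proof}

The next lemma passes from finitely many branches to all points of the space.

\begin{lemma}\label{key}
Let $L(x,\lambda,y):=\sum_j\lambda_jh_j(x,y)$. There is a nonconstant $\Delta\in\C[y]$ of degree at most $17\nu d\beta$ such that, for all real $x,\lambda,y$,
\begin{equation}\label{keyineq}
\rho(y)\,\|\nabla_yL\|\le4\sqrt\nu\,\beta\Big(\sum_i|x_i\,\partial_{x_i}L|+d\sum_j|\lambda_jh_j|\Big).
\end{equation}
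\end{lemma}

\begin{proof}
Put $K_0:=4\sqrt\nu\beta$ and
\begin{gather*}
U:=\|\nabla_yL\|^2,\qquad V:=\sum_i(x_i\partial_{x_i}L)^2+d^2\sum_j(\lambda_jh_j)^2,\\
W:=(1+\|x\|^2)^{2d}(1+\|\lambda\|^2)^2.
\end{gather*}
These polynomials have sizes $2$, $2$ and $4$. Fix $\varepsilon>0$ and let $Q:=V+\varepsilon W$. For $a=(a_0,a')\in\R\times\R^\nu$ define
\[
\Phi_a(z,y):=\frac{U+a_0+\langle a',z\rangle}{Q}.
\]
At each real point $(z,y)$, the affine map $a\mapsto\nabla_z\Phi_a$ is onto. By the parametric Sard theorem, the critical points of $\Phi_a(\cdot,y)$ are nondegenerate for almost all $(a,y)$. By Fubini's theorem we can fix $a$, with $a_0>0$ and $\|a\|\le\varepsilon^2$, for which this holds for almost all $y$. Since $W\ge1+\|z\|^2$, we have
\begin{equation}\label{close}
|\Phi_a-U/Q|\le\varepsilon.
\end{equation}
The components of $G:=Q^2\nabla_z\Phi_a$ are polynomials of size $6$. Let $\Delta_\varepsilon$ be given by Lemma \ref{branch}, and let $\rho_\varepsilon$ be its distance function.

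Take $y$ in the above set of full measure, with $\rho_\varepsilon(y)>0$. The function $\Phi_a(\cdot,y)$ is positive at $0$ and tends to $0$ at infinity, so it has a global maximizer $z^0$. At this point $G=0$ and $D_zG=Q^2\nabla^2_z\Phi_a$ is invertible. Along the implicit function through $(z^0,y)$, the chain rule gives
\[
\langle\nabla_yL,v\rangle=\sum_j\lambda_j\,D_v[h_j(x(y),y)]-\sum_i\partial_{x_i}L\cdot D_vx_i .
\]
By Lemma \ref{branch} and the Cauchy--Schwarz inequality, $\rho_\varepsilon(y)^2U\le K_0^2V\le K_0^2Q$ at $(z^0,y)$. Since $z^0$ is a maximizer, \eqref{close} yields
\begin{equation}\label{approx}
U\le\big(K_0^2\rho_\varepsilon(y)^{-2}+2\varepsilon\big)(V+\varepsilon W)\quad\text{at $(z,y)$, for all }z\in\R^\nu.
\end{equation}
By continuity, \eqref{approx} holds for every real $y$ with $\rho_\varepsilon(y)>0$.

Normalize the coefficient vector of $\Delta_\varepsilon$ to have norm one. The degrees are bounded, so along some sequence $\varepsilon\to0$ the polynomials $\Delta_\varepsilon$ converge to a nonzero multiple $\Delta$ of $y_1$. If $0<\delta<\rho_\Delta(y)$, then $\rho_\varepsilon(y)>\delta$ eventually, by uniform convergence on the closed complex ball of radius $\delta$ about $y$. Hence \eqref{approx} gives $\delta^2U\le K_0^2V$. Letting $\delta\uparrow\rho_\Delta(y)$ proves \eqref{keyineq}.
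\end{proof}

We return to arbitrary $p$. For $v\in\R^m$ and $\kappa\ge0$, let $\Xi_h(x,y,v,\kappa)$ be the compact convex set of all $\xi\in\R^n$ such that
\begin{equation}\label{Xi}
|\xi_i|\le\kappa|x_i|,\qquad|\langle\nabla_xh_j,\xi\rangle+\langle\nabla_yh_j,v\rangle|\le d\kappa|h_j|
\end{equation}
for all $i$ and $j$, the polynomials being evaluated at $(x,y)$.

\begin{lemma}\label{velocity}
There is a nonconstant $\Delta\in\R[y]$ of degree at most $D$ such that $\Xi_h(x,y,v,K\|v\|/\rho(y))\ne\emptyset$ for all real $x,y,v$ with $\rho(y)>0$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{key} to each of the $\binom{p+n}{n+1}$ choices of $n+1$ of the $h_j$, repetitions being allowed. Let $\Delta$ be the product of the resulting polynomials and their complex conjugates. Since $34\nu(\nu+1)12^\nu\le c^n$, we have $\deg\Delta\le D$ and $4\sqrt\nu\beta\le K$.

Put $\kappa:=K\|v\|/\rho(y)$. By Helly's theorem it suffices to solve \eqref{Xi} for all $i$ and any $n+1$ values of $j$. We relabel these as $1,\dots,n+1$. The compact convex set
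\[
E:=\big\{(\langle\nabla_xh_j,\xi\rangle+\eta_j)_{j\le n+1}\;:\;|\xi_i|\le\kappa|x_i|,\ |\eta_j|\le d\kappa|h_j|\big\}
\]
has support function $\lambda\mapsto\kappa(\sum_i|x_i\partial_{x_i}L|+d\sum_j|\lambda_jh_j|)$. By \eqref{keyineq}, this is at least $\|v\|\,\|\nabla_yL\|\ge-\langle\nabla_yL,v\rangle$. Therefore $E$ contains the vector $(-\langle\nabla_yh_j,v\rangle)_{j\le n+1}$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $\Delta$ from Lemma \ref{velocity}. We may assume that $v:=y'-y\ne0$. Put $y(t):=y+tv$ and $\kappa(t):=K\|v\|/\rho(y(t))$. Since $\rho$ is $1$-Lipschitz, it is positive on this segment and
\begin{equation}\label{length}
\int_0^1\kappa\le\int_0^1\frac{K\tau\,dt}{1-t\tau}=\log\Lambda.
\end{equation}
By Lemmas \ref{velocity} and \ref{inclusion}, the inclusion $\dot x\in\Xi_h(x,y(t),v,\kappa(t))$ has a solution starting at $x$. Apply \eqref{gronwall} to $x_i(t)$ and to $h_j(x(t),y(t))$, and take $x':=x(1)$.
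\end{proof}

The next example shows that $K$ and $D$ have the optimal order in $d$ and $e$, each regardless of the value allowed for the other.

\begin{example}\rm
Let $m=1$.

(i) Take $h_1=x_1-y^e$ and $h_i=x_i-x_{i-1}^d$ for $2\le i\le n$. The only common zero has $x_n=y^{ed^{n-1}}$. Suppose that the conclusion of Theorem \ref{main} holds for some $\Delta$ and $K$. Letting $y'\to y$ gives $ed^{n-1}/y\le K/\rho(y)$ for large $y$. Since $\rho(y)/y\to1$ as $y\to\infty$, we get $K\ge ed^{n-1}$.

(ii) Take $h_i=\prod_{l=1}^d(x_i-l)$ for $i\le n$ and $h_{n+1}=\prod_{l=1}^e(y-l)-\langle a,x\rangle$, with $a$ small and generic. A common zero exists for exactly $ed^n$ real values of $y$. Each of them must be a root of $\Delta$, so $\deg\Delta\ge ed^n$.
\end{example}

We now turn to constraint systems. Let $F\colon\R^n\rightrightarrows\R^s$ have closed values. Suppose that its graph is described by $p$ polynomials $q_j(x,w)$ of total degree at most $d$ and of degree at most $e$ in $w$. A semialgebraic system \eqref{system} corresponds to $F(x)=g(x)+\R^s_+$ for $x\in\Omega$ and $F(x)=\emptyset$ otherwise. If $g$ is polynomial, we can take $e=1$.

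\begin{theorem}\label{eb}
\begin{enumerate}[\rm(i)]
\item There is a nonconstant real polynomial $\Delta(b)$ of degree at most $D$ such that the following holds whenever $\Delta(b)\ne0$. Put $S:=F^{-1}(b)$, $r(x):=\dist(b,F(x))$ and $\alpha:=2K/\rho(b)$. If $\alpha r(x)\le1$, there is $x'\in S$ with
\[
|x_i'-x_i|\le\alpha\,r(x)\,|x_i|\quad(1\le i\le n).
\]
If $S\ne\emptyset$, then
\begin{equation}\label{relative}
\dist(x,S)\le\alpha\big(\|x\|+\dist(0,S)\big)r(x)\quad\text{for all }x\in\dom F.
\end{equation}
\item There is a nonconstant real polynomial $\Delta(A,b)$ on $\R^{s\times n}\times\R^s$, of degree at most $D$, such that the following holds whenever $\Delta(A,b)\ne0$. Put $S:=\{x:Ax+b\in F(x)\}$, $r(x):=\dist(Ax+b,F(x))$ and $\alpha:=2K/\rho(A,b)$. If $S\ne\emptyset$, then
\[
\dist(x,S)\le2\alpha\,r(x)\quad\text{whenever }\|x\|\ge\dist(0,S),
\]
and $\dist(x,S)\le\alpha(1+\dist(0,S))\,r(x)$ for all $x$.
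\end{enumerate}
\end{theorem}

\begin{proof}
(i) Apply Theorem \ref{main} to the $q_j$. Suppose that $\alpha r(x)\le1$, and choose $w\in F(x)$ with $\|w-b\|=r(x)$. With $\tau=\alpha r(x)/(2K)$, Bernoulli's inequality gives
\begin{equation}\label{bernoulli}
\Lambda\le(1-\alpha r(x)/2)^{-1}\le1+\alpha r(x).
\end{equation}
Moving the parameter from $w$ to $b$, we obtain $x'$ with $|x_i'-x_i|\le(\Lambda-1)|x_i|$. The signs of the $q_j$ are preserved, so $x'\in S$. If instead $\alpha r(x)>1$, then \eqref{relative} follows from $\dist(x,S)\le\|x\|+\dist(0,S)$.

(ii) Apply Theorem \ref{main} to the polynomials $q_j(x,Ax+b)$. For $x\in\dom F$, choose $u$ with $Ax+b+u\in F(x)$ and $\|u\|=r(x)$. The data
\[
(A',b'):=(A,b)+\frac{(ux^T,u)}{1+\|x\|^2}
\]
satisfy $A'x+b'\in F(x)$ and lie at distance $r(x)/\sqrt{1+\|x\|^2}$ from $(A,b)$. If $\alpha r(x)\le\sqrt{1+\|x\|^2}$, the argument in (i) gives $\dist(x,S)\le\alpha r(x)$. Otherwise $\alpha r(x)>\max\{1,\|x\|\}$, and both claims follow from $\dist(x,S)\le\|x\|+\dist(0,S)$.
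\end{proof}

\begin{example}\rm
Linear growth in $\|x\|$ cannot be avoided in \eqref{relative}. Let $\Omega=\{x\in\R^2:x_1\ge1\}$ and $g(x)=x_2/x_1$. For every $b$ and $t\ge1$, the point $(t,(b+1)t)$ has residual $1$ and lies at distance at least $t/\sqrt{1+b^2}$ from $S$.
\end{example}

The polynomial $\Delta$ depends on the system, and it may vanish at some well-posed data. However, the bound on its degree alone shows that $\rho$ is rarely small.

\begin{proposition}\label{tail}
Let $\Delta$ be nonconstant of degree at most $D$. Let $Y$ be a Gaussian vector in $\R^m$ with any mean and covariance $\sigma^2I$. Then $\mathbb P\{\rho(Y)\le\delta\}\le20\sqrt m\,D\delta/\sigma$. Consequently, for such data the constant $\alpha$ in either part of Theorem \ref{eb} satisfies
\begin{equation}\label{tailbound}
\mathbb P\{\alpha\ge t\}\le\frac{40\sqrt m\,KD}{\sigma t},
\end{equation}
where $m=s$ in {\rm(i)} and $m=s(n+1)$ in {\rm(ii)}.
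\end{proposition}

\begin{proof}
Fix $y$ with $0<\rho(y)\le\delta$, and write
\[
\Delta(y+tv)=\Delta(y)\prod_{l=1}^D(1-t\mu_l(v)),\qquad\mu(v):=\max_l|\mu_l(v)|.
\]
By Newton's identities, $\pi_k:=\sum_l\mu_l^k$ is a homogeneous polynomial of degree $k$ in $v$. Moreover, $|\pi_k|\le D\mu^k$ and $\limsup_k|\pi_k|^{1/k}=\mu$.

Some complex unit vector $v_0$ has $\mu(v_0)\ge1/\delta$. Hence $|\pi_k(v_0)|\ge D\,2^k(3\delta)^{-k}$ for some $k$. The number $2^{-k}\pi_k(v_0)$ is a Fourier coefficient of $\theta\mapsto\pi_k(\operatorname{Re}(e^{i\theta}v_0))$. So there is a real unit vector $u$ with $|\pi_k(u)|\ge D(3\delta)^{-k}$.

Let $Z$ be a standard Gaussian vector independent of $Y$. On each line parallel to $u$, the polynomial $\pi_k$ has leading coefficient $\pi_k(u)$. By Lemma \ref{polya} with $\varepsilon=1/4$, we have $|\pi_k(Z)|\ge D(12\delta)^{-k}$ with probability at least $1-(2\pi)^{-1/2}>1/2$. In that event $t\mapsto\Delta(y+tZ)$ has a complex zero with $|t|\le12\delta$.

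Now condition instead on $Z$ and on the line $Y+\R Z$. Almost surely, $\Delta$ has at most $D$ zeros on the complexification of this line. The point $Y$ lies within $12\delta\|Z\|$ of one of them with probability at most $24D\delta\|Z\|/(\sigma\sqrt{2\pi})$. Since $\mathbb E\|Z\|\le\sqrt m$, comparing the two estimates gives
\[
\tfrac12\,\mathbb P\{\rho(Y)\le\delta\}\le24\sqrt m\,D\delta/(\sigma\sqrt{2\pi}).\qedhere
\]
\end{proof}

\begin{remark}\rm
In the smoothed analysis of conic condition numbers \cite{BCL}, all coefficients are perturbed and the noise is measured relative to their norm. In \eqref{tailbound} only the constant or affine terms are perturbed, and the size of the other coefficients plays no role.
\end{remark}

\section{Near-critical values at infinity}\label{critical}

For a polynomial map $f\colon\R^n\to\R^s$, put $\sigma_f(x):=\min_{\|\lambda\|=1}\|Df(x)^T\lambda\|$. Its asymptotic critical values are the limits of $f(x)$ along sequences with $\|x\|\to\infty$ and $\|x\|\sigma_f(x)\to0$. The first part of the next theorem places them in a hypersurface, as in \cite{KOS}, and gives an estimate at every point of $\R^n$. We denote Lebesgue measure by $|\cdot|$.

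\begin{theorem}\label{sard}
\begin{enumerate}[\rm(i)]
\item Let $\deg f\le d$, and take $e=1$ and $p=s$ in \eqref{KD}. There is a nonconstant real polynomial $\Delta$ of degree at most $D$ such that
\[
\rho(f(x))\le K\|x\|\,\sigma_f(x)\quad\text{for all }x\in\R^n.
\]
In particular, if $s=1$, then for all $\varepsilon>0$
\begin{equation}\label{measure}
\big|f(\{x:\|x\|\,\|\nabla f(x)\|\le\varepsilon\})\big|\le2c^{2n}d^{\,2n-1}\varepsilon.
\end{equation}
\item Let $n\ge2$, $d\ge10n$ and $\varepsilon>0$. There is a polynomial $f$ of degree at most $d$ for which the image in \eqref{measure} contains an interval of length $(24\sqrt n)^{-1}(d/10n)^{2n-1}\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Apply Lemma \ref{velocity} to $h=f(x)-y$. If $\rho(f(x))>0$, then for each unit vector $v$ there is $\xi$ with $Df(x)\xi=v$ and $\|\xi\|\le K\|x\|/\rho(f(x))$. Since $1=\langle Df(x)^Tv,\xi\rangle$, the first inequality follows. For $s=1$, it shows that the image in \eqref{measure} is covered by $D$ intervals of length $2K\varepsilon$.

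(ii) We construct a polynomial with a long valley along which it behaves like a logarithm. Let $k:=\lfloor d/5n\rfloor\ge2$ and
\[
R(u):=1+\sum_{l=1}^{k^n-1}\frac{u^2}{u^2+4^l}=\frac{P(u)}{Q(u)},\qquad Q(u):=\prod_{l=1}^{k^n-1}(u^2+4^l).
\]
Both $P$ and $Q$ are positive polynomials in $u^2$, of degree less than $k^n$ in $u^2$. For $u>0$,
\begin{equation}\label{Rprime}
0<uR'(u)\le2\sum_l\min\{u^24^{-l},4^lu^{-2}\}\le16/3.
\end{equation}
Also $R(1)<2$, and $R(T)>k^n-1$ for some $T>1$.

Let $\Gamma(u):=(u,u^k,\dots,u^{k^{n-1}})$. Write each $0\le l<k^n$ in base $k$ as $\sum_il_ik^{i-1}$, and replace $u^{2l}$ by $\prod_ix_i^{2l_i}$ in $P$ and $Q$. This gives polynomials $\tilde P,\tilde Q$ of degree at most $2nk$ with $\tilde P\circ\Gamma=P$ and $\tilde Q\circ\Gamma=Q$. For $M>0$ put $w_i:=M(x_{i+1}-x_i^k)$, $1\le i<n$, and
\[
f_M:=\tilde P\,(\tilde Qw_1^2-2w_1)+w_2^2+\dots+w_{n-1}^2.
\]
The degree of $f_M$ is at most $4nk+2k\le d$.

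On the positive orthant use the coordinates $(u,w)$ given by
\[
x_n=u^{k^{n-1}},\qquad x_i=(x_{i+1}-w_i/M)^{1/k}\quad(i<n).
\]
Then $f_M=H(u,w,1/M)$, where $H$ is smooth near $(0,\infty)\times\R^{n-1}\times\{0\}$ and
\[
H(u,w,0)=P(u)\big(Q(u)w_1^2-2w_1\big)+w_2^2+\dots+w_{n-1}^2.
\]
As a function of $w$, this has the nondegenerate critical point $(1/Q(u),0,\dots,0)$, with value $-R(u)$. By the implicit function theorem, for large $M$ there is a smooth curve $x(u)$, $1\le u\le T$, with $x_n(u)=u^{k^{n-1}}$, on which $\partial_{x_i}f_M=0$ for all $i<n$. As $M\to\infty$, we have $x(u)\to\Gamma(u)$ uniformly and $f_M(x(u))\to-R(u)$ in $C^1[1,T]$.

For $u\ge1$ we have $\|\Gamma(u)\|\le\sqrt n\,u^{k^{n-1}}$. So for large $M$, \eqref{Rprime} gives on this curve
\[
0<\|x\|\,\|\nabla f_M(x)\|=\frac{\|x\|}{x_n}\,k^{1-n}\Big|u\frac{d}{du}f_M(x(u))\Big|\le6\sqrt n\,k^{1-n}.
\]
The values of $f_M$ on the curve cover an interval of length $k^n-3\ge k^n/4$. Since $k\ge d/10n$, the polynomial $f:=\varepsilon k^{n-1}f_M/(6\sqrt n)$ has the required property.
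\end{proof}

\begin{remark}\rm
The same polynomial shows that the order $d^{2n-1}/t$ in \eqref{tailbound} is optimal for the best constant in \eqref{relative}. Let $\bar x$ lie on the curve, and let $b=f(\bar x)$ and $S=\{f\le b\}$. Letting $x\to\bar x$ along the outer normal in \eqref{relative} gives $1\le2\alpha\|\bar x\|\,\|\nabla f(\bar x)\|\le2\alpha\varepsilon$. Thus $\alpha\ge1/(2\varepsilon)$ for every $b$ in the interval.
\end{remark}

\section{Lipschitz stability at infinity}\label{stability}

Let $h$ be as in Section \ref{bounds}. Theorem \ref{main} moves each point separately, and we now move the whole space at once. Below, $c_n$ denotes constants that depend only on $n$.

\begin{definition}\rm
Parameters $y$ and $y'$ are \emph{$\Lambda$-equivalent} if there is a homeomorphism $\Psi$ of $\R^n$ such that, for all $x,\tilde x,i,j$,
\[
\|\Psi(x)-\Psi(\tilde x)\|\sim_\Lambda\|x-\tilde x\|,\quad\Psi_i(x)\sim_\Lambda x_i,\quad h_j(\Psi(x),y')\sim_\Lambda h_j(x,y).
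\]
\end{definition}

Such a map carries $\{h(\cdot,y)\le0\}$ onto $\{h(\cdot,y')\le0\}$. It turns an error bound at infinity with constants $(\alpha,R)$ into one with constants $(\Lambda^2\alpha,\Lambda R)$. It also preserves local, global and H\"older error bounds, with their exponents.

Put $q:=2^n$. Let $\hat h$ be the family of polynomials
\[
h_j(x^a,y),\qquad x^a_i-x^b_i\qquad(1\le a,b\le q)
\]
in the variables $X=(x^1,\dots,x^q)\in\R^{nq}$ and $y$.

\begin{lemma}\label{flow}
Let $\gamma\colon[0,1]\to\R^m$ be of class $C^1$, and let $\kappa$ be positive and continuous on $[0,1]$. Suppose that $\Xi_{\hat h}(X,\gamma(t),\gamma'(t),\kappa(t))\ne\emptyset$ for all $X$ and $t$. Then $\gamma(0)$ and $\gamma(1)$ are $\Lambda$-equivalent with $\log\Lambda=\omega_nd\int_0^1\kappa$.
\end{lemma}

\begin{proof}
Fix $t$. The hypothesis provides a $d\kappa(t)$-Lipschitz selection of $x\mapsto\Xi_h(x,\gamma(t),\gamma'(t),\kappa(t))$ on each set of at most $2^n$ points. By Lemma \ref{fs}, there is an $\omega_nd\kappa(t)$-Lipschitz selection on $\R^n$. It vanishes at the origin.

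By the Arzel\`a--Ascoli theorem, the pairs consisting of $t$ and such a selection form a compact subset of $[0,1]\times C(\R^n,\R^n)$, for the topology of locally uniform convergence. The Kuratowski--Ryll-Nardzewski theorem gives a measurable choice $t\mapsto\xi_t$. By Carath\'eodory's theorem, $\dot x=\xi_t(x)$ has unique solutions on $[0,1]$ in both time directions, so its time-one map $\Psi$ is a bijection. It remains to apply \eqref{gronwall} to $\|x(t)-\tilde x(t)\|$, $x_i(t)$ and $h_j(x(t),\gamma(t))$ along solutions.
\end{proof}

\begin{theorem}\label{isotopy}
There are a number $K'\le c_ne\,d^{\,nq}$ and a nonconstant $\Delta\in\R[y]$ of degree at most $c_np^{nq+1}e\,d^{\,nq}$ with the following property. If $\|y-y'\|\le\tau\rho(y)$ with $0\le\tau<1$, then $y$ and $y'$ are $(1-\tau)^{-K'}$-equivalent.
\end{theorem}

\begin{proof}
Apply Lemma \ref{velocity} to $\hat h$, which consists of at most $qp+nq^2$ polynomials, with $nq$ in place of $n$. Then use Lemma \ref{flow} and \eqref{length} on the segment from $y$ to $y'$.
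\end{proof}

The next theorem covers all parameters, including those in $\{\Delta=0\}$, but gives no bound on $\Lambda$. Its lifting step is a pointwise substitute for the Whitney interpolation used by Parusi\'nski and P\u aunescu \cite{PP}.

\begin{theorem}\label{count}
The space $\R^m$ can be partitioned into at most $(2pde)^{c_nm}$ connected semialgebraic sets such that any two parameters in the same set are $\Lambda$-equivalent for some $\Lambda$.
\end{theorem}

\begin{proof}
Write $X=(X_1,\dots,X_{nq})$, and let $\mathcal P_{nq}$ consist of $\hat h$ and these coordinates. Obtain $\mathcal P_{l-1}\subset\R[X_1,\dots,X_{l-1},y]$ from $\mathcal P_l$ by Collins' projection \cite[Sections 5.1 and 11.1]{BPR}. That is, take all coefficients with respect to $X_l$, and the principal subresultant coefficients of each truncation with its derivative and of each pair of truncations. The pattern of vanishing of $\mathcal P_{l-1}$ at a complex point determines the degrees in $X_l$ of the members of $\mathcal P_l$, their numbers of distinct roots, and the degrees of their pairwise greatest common divisors.

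Each projection increases the number and the degrees of the polynomials polynomially. For $\mathcal P_0$, both are therefore at most $(2pde)^{c_n}$. Partition $\R^m$ into the connected components of the sets on which the signs of $\mathcal P_0$ are constant. For $s$ polynomials of degree at most $\delta$ there are at most $(O(s\delta))^m$ such components \cite[Chapter 7]{BPR}, which gives the stated number.

Two points of a component are joined by a semialgebraic path in it. After subdivision and Puiseux reparametrization, it suffices to treat an arc $\gamma\colon[0,1]\to\R^m$ in the component that is algebraic and holomorphic near $[0,1]$.

Say that a holomorphic function $\psi$ has \emph{degree at most $B$} if $P(t,\psi(t))\equiv0$ for a nonzero polynomial $P$ of degree at most $B$. Such a function satisfies the valence hypothesis of Lemma \ref{hayman}. Sums and products of functions of bounded degree have bounded degree. So do the roots of a nonzero polynomial of bounded degree with such coefficients.

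\emph{Claim.} For each $l$ there are $\delta_l>0$ and $B_l$ with the following property. For all $t_0\in[0,1]$ and $X\in\R^{nq}$, there are holomorphic functions $X_1(t),\dots,X_l(t)$ on $|t-t_0|<\delta_l$, of degree at most $B_l$ and with $X_i(t_0)=X_i$, such that each member of $\mathcal P_l$ vanishes either identically or nowhere along $(X_1(t),\dots,X_l(t),\gamma(t))$.

For $l=0$ this holds because the signs of $\mathcal P_0$ are constant on the compact arc $\gamma$. Assume it for $l-1$. Along the resulting disc, the pattern of vanishing of $\mathcal P_{l-1}$ is constant. Consider the members of $\mathcal P_l$ that do not become the zero polynomial in $X_l$ there. Their leading coefficients have no zeros. By continuity of roots, their distinct roots have constant multiplicities and never meet. These roots are thus holomorphic functions $\zeta_1,\dots,\zeta_k$ of bounded degree.

Lemma \ref{hayman} bounds the logarithmic derivatives of the differences $\zeta_i-\zeta_j$ on $|t-t_0|<\delta_{l-1}/2$. Hence there is $\delta_l>0$, independent of $t_0$ and $X$, such that
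\[
|(\zeta_i-\zeta_j)(t)-(\zeta_i-\zeta_j)(t_0)|\le\tfrac14|(\zeta_i-\zeta_j)(t_0)|\quad\text{for }|t-t_0|<\delta_l.
\]
If $k=0$, put $X_l(t):=X_l$. Otherwise let $\zeta_1(t_0)$ be a root nearest to $X_l$, and put $X_l(t):=X_l+\zeta_1(t)-\zeta_1(t_0)$. Then $X_l(t)-\zeta_1(t)$ is constant. For $i>1$ we have $|(\zeta_1-\zeta_i)(t_0)|\le2|X_l-\zeta_i(t_0)|$, and so
\[
|X_l(t)-\zeta_i(t)|\ge\tfrac12|X_l-\zeta_i(t_0)|>0.
\]
This proves the claim.

Now take $l=nq$. Each member of $\mathcal P_{nq}$ restricts to a function $\psi(t)$ of bounded degree that vanishes identically or nowhere. By Lemma \ref{hayman}, $|\psi'(t_0)|\le\kappa|\psi(t_0)|$ for a constant $\kappa>0$ independent of $t_0$ and $X$. Since $X$, $\gamma(t_0)$ and $\gamma'(t_0)$ are real, the vector $\operatorname{Re}X'(t_0)$ belongs to $\Xi_{\hat h}(X,\gamma(t_0),\gamma'(t_0),\kappa)$. Lemma \ref{flow} completes the proof.
\end{proof}

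\begin{corollary}
Up to bi-Lipschitz homeomorphisms of $\R^n$, there are at most $\exp(c_nd^{\,n}\log 2d)$ zero sets of real polynomials of degree at most $d$.
\end{corollary}

\begin{proof}
Use the coefficients as parameters in Theorem \ref{count}. Then $p=e=1$ and $m\le(2d)^n$.
\end{proof}

For comparison, nonsingular real projective plane curves of degree $d$ already have $\exp(\Theta(d^2))$ isotopy types \cite{OK}.

\section{Optimality conditions at infinity}\label{optimality}

We now study the problem
\begin{equation}\label{problem}\tag{P$_b$}
\text{minimize } f(x)\quad\text{subject to}\quad x\in\Omega,\ \ g(x)\le b.
\end{equation}
Assume that $\Omega$ is closed, and that $f$, $g_1,\dots,g_s$ and the polynomials describing $\Omega$ form a family of $p$ polynomials of degree at most $d$. Take $e=1$ in \eqref{KD}. Let $\vartheta(b)$ be the infimum in \eqref{problem}, let $r$ be as in \eqref{system}, and let $N(x;\Omega)$ be the limiting normal cone \cite{Mordukhovich}.

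\begin{theorem}\label{kkt}
There is a nonconstant real polynomial $\Delta$ of degree at most $D$ with the following property. Suppose that $\Delta(b)\ne0$ and that $\vartheta(b)$ is finite. Put $r_0:=\rho(b)/(2dK)$ and $\mu:=|\vartheta(b)|/r_0$.
\begin{enumerate}[\rm(i)]
\item We have $f(x)+\mu\,r(x)\ge\vartheta(b)$ for all $x\in\Omega$ with $r(x)\le r_0$.
\item There are $x^k\in\Omega$ and $\lambda^k\in\R^s_+$, with $\lambda^k_i=0$ whenever $g_i(x^k)<b_i$, such that
\begin{gather*}
f(x^k)\to\vartheta(b),\qquad r(x^k)\to0,\qquad\limsup_k\|\lambda^k\|\le\mu,\\
(1+\|x^k\|)\,\dist\Big(0,\ \nabla f(x^k)+\sum_i\lambda_i^k\nabla g_i(x^k)+N(x^k;\Omega)\Big)\to0.
\end{gather*}
If \eqref{problem} has no solution, then $\|x^k\|\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorem \ref{main} to $f$, the $g_i-y_i$ and the polynomials describing $\Omega$.

(i) The point $x$ is feasible for the right-hand side $b+[g(x)-b]_+$, which lies at distance $r(x)$ from $b$. As in \eqref{bernoulli}, $\Lambda^d\le1+r(x)/r_0$. Hence there is $x'$ feasible for \eqref{problem} with $f(x)=\theta f(x')$, where $\theta>0$ and $|\theta-1|\le r(x)/r_0$. It follows that $f(x)\ge\theta\vartheta(b)\ge\vartheta(b)-\mu r(x)$.

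(ii) Let $0<\varepsilon<r_0/2$. Choose a feasible $\bar x$ with $f(\bar x)\le\vartheta(b)+\varepsilon^2$, and then $\eta\in(0,\varepsilon)$ with $\eta\log(1+\|\bar x\|^2)\le\varepsilon^2$. By (i), the function
\[
f(x)+(\mu+\varepsilon)r(x)+\eta\log(1+\|x\|^2)
\]
is coercive on the closed set $\{x\in\Omega:r(x)\le r_0\}$. Let $x$ be a minimizer on this set. Comparison with $\bar x$ and (i) give
\[
\vartheta(b)+\varepsilon r(x)\le f(x)+(\mu+\varepsilon)r(x)\le\vartheta(b)+2\varepsilon^2.
\]
Thus $r(x)\le2\varepsilon<r_0$ and $-2\mu\varepsilon\le f(x)-\vartheta(b)\le2\varepsilon^2$. In particular, $x$ is a local minimizer on $\Omega$. Fermat's rule, with the sum and chain rules \cite{Mordukhovich}, yields
\[
-\frac{2\eta x}{1+\|x\|^2}\in\nabla f(x)+\sum_i\lambda_i\nabla g_i(x)+N(x;\Omega),
\]
where $\lambda/(\mu+\varepsilon)$ is a subgradient of $\dist(\cdot,\R^s_-)$ at $g(x)-b$. Therefore $\lambda\ge0$, $\|\lambda\|\le\mu+\varepsilon$, and $\lambda_i=0$ if $g_i(x)<b_i$. The left-hand side has norm at most $3\varepsilon/(1+\|x\|)$. Letting $\varepsilon\to0$ gives the two sequences. Any cluster point of $(x^k)$ solves \eqref{problem}, which proves the last assertion.
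\end{proof}

\begin{remark}\rm
Theorem \ref{kkt} requires neither Lipschitz continuity at infinity, which for a polynomial means that it is affine, nor a qualification condition on singular subdifferentials as in \cite{KNP,Tuyen}. Moreover, all the gradients are evaluated along one sequence, on which the objective tends to the optimal value.
\end{remark}

\end{document}
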